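# Purely Qualitative Probabilistic Networks Are as Hard as Semi-Qualitative Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative probabilistic networks (QPNs) replace probability values by signs, and are usually regarded as a tractable special case of networks that mix signs and numbers. We show that, for exact inference, the numbers add no difficulty: all numeric tables can be replaced by signs in polynomial time, without changing the answer to a query. We then determine how hard the signs are. Exact inference is NEXP-complete in networks that contain only positive, negative and zero situational influences, and it remains $\mathrm{NP}^{\mathrm{PP}}$-hard when each node has at most four parents. With synergies it is complete for the succinct existential theory of the reals. Hence, with no complexity assumption, no polynomial-time sign calculus is both sound and complete. Finally, we show that without situational signs a single observation can be processed exactly in polynomial time, while earlier evidence makes the problem NP-hard.

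## 1 Introduction

A qualitative probabilistic network [24] describes a Bayesian network by the signs of its dependencies. Signs can be propagated in polynomial time [9], and propagation has been extended to signs that hold only in particular situations [3, 19]. Propagation may report ambiguity where the assessments do determine a sign. *Exact* inference asks for the sign that they entail.

De Campos and Cozman [7] studied exact inference in semi-qualitative networks (SQPNs), where some nodes have numeric tables [18]. They proved $\mathrm{NP}^{\mathrm{PP}}$-hardness, and later analyzed polytrees [8]. Kwisthout and Tel [13] proved NP-hardness for influences described by numeric intervals. All these reductions use numbers. Networks without numbers have been described as tractable [5], and as easier than SQPNs [7]. We show that this view is mistaken for the qualitative language adopted in [7], which we review in Section 2.

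In Section 3 we prove that numeric tables can be eliminated from any SQPN. The obstacle is that signs always allow a node to ignore its parents, so they cannot force a gate to work or a coin to be fair. We construct a query in which no such deviation is profitable.

In Section 4 we classify the complexity of exact inference. The bounds are the same with and without numbers: the problem is NEXP-complete without product synergies, and complete for the class $\mathrm{succ}\exists\mathbb R$ of [22] with them. The $\mathrm{NP}^{\mathrm{PP}}$ upper bound stated in [7] guesses all tables, and so presumes that they have short descriptions. When qualitative nodes are given by their signs alone, that bound fails unless $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NEXP}$. We also prove $\mathrm{NP}^{\mathrm{PP}}$-hardness with neither numbers nor large families.

In Section 5 we turn to Wellman's original language, and show how much of the expected tractability survives there.

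## 2 Qualitative and semi-qualitative networks

A network is an acyclic digraph whose nodes are variables with values in $\{0,1\}$. We write $b$ for $\{B=1\}$ and $\overline b$ for $\{B=0\}$. The *table* of $B$ is the function $t(x)=P(b\mid \mathrm{pa}(B)=x)$.

A *numeric* node has a given rational table. A *qualitative* node has a list of statements. Each statement has a sign $+$, $-$ or $0$, and requires one of the following expressions to be nonnegative, nonpositive or zero. The explicit arguments are the parents named in the statement, and $x$ instantiates all other parents.

- *Influence*: $t(1,x)-t(0,x)$, for every $x$.
- *Situational influence*: $t(1,x)-t(0,x)$, for one specified $x$.
- *Additive synergy*: $t(1,1,x)+t(0,0,x)-t(1,0,x)-t(0,1,x)$, for every $x$.
- *Product synergy* given $b$: $t(1,1,x)\,t(0,0,x)-t(1,0,x)\,t(0,1,x)$, for every $x$. Given $\overline b$, replace $t$ by $1-t$.

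An arc with no stated influence is *ambiguous*. A qualitative root is unconstrained, and we call it *free*. The language of [7] also has weak and strong influences, which compare $t(1,x)-t(0,x)$ with a rational cut-off. A SQPN may use all these features. A *model* is a Bayesian network on the graph whose tables meet the specifications.

**Definition** A *pure* QPN is a SQPN with no numeric nodes and no cut-offs. It is *standard* if it has no situational influences. It is *elementary* if every arc carries a positive or negative influence, and all other statements are zero situational influences.

Thus an elementary QPN is a signed digraph together with some context-specific independences [4].

**Definition** Given a SQPN and distinct nodes $Q$ and $E$, the problem `D-SQPN-M` [7] asks whether some model has $P(e)>0$ and $P(q\mid e)>P(q)$.

The input lists the graph, the statements and the numeric tables. The problem with the opposite inequality is equivalent, by exchanging the values of $Q$, and the two answers determine the exact sign. With $p_{ij}=P(Q=i,E=j)$, the question is whether

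$$\mathrm{Cov}(Q,E)=P(q,e)-P(q)P(e)=p_{11}p_{00}-p_{01}p_{10} \tag{1}$$

can be positive. A related question, on the covariance of two events under all product distributions, has been studied in database privacy [10].

## 3 Eliminating numbers

**Theorem 1** *Any instance of* `D-SQPN-M` *can be transformed in polynomial time into an instance with the same answer and no numeric nodes. The original qualitative nodes keep their parents and statements. Every other node has at most four parents, and carries only influences, zero situational influences and zero additive synergies.*

In particular, for each $k\ge4$, inference in SQPNs without cut-offs and with in-degree at most $k$ is polynomially equivalent to inference in pure QPNs with in-degree at most $k$.

The proof uses an auxiliary problem. A *three-event instance* is a SQPN with nodes $U,W,V$, each identified with the event that it equals 1. The instance is *positive* if some model has positive *margin*

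$$\mathrm{mar}(P)=P(U)\,P(W)-P(V).$$

A *coin* is a numeric root with probability $1/2$. A *gate* is a numeric node that computes the negation of one parent or the conjunction of two. Whenever we define an event by a Boolean circuit, we add gates that compute it.

In the next three lemmas, "reduces" means by a polynomial-time transformation that preserves the answer and leaves existing qualitative nodes unchanged.

### 3.1 From tables to coins and gates

Representing tables by independent roots and logic is standard (see [6]). The three-event form lets us do so exactly with fair coins.

**Lemma 1** `D-SQPN-M` *reduces to three-event instances whose numeric nodes are coins and gates.*

**Proof** For each entry $a/b$ of each numeric table, add a block of coins as long as the binary expansion of $b$, and read it as an integer $I$. Replace the numeric node by a circuit that selects the block for the current parent configuration, and outputs 1 if $I<a$.

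Let $S$ be the event that $I<b$ in every block, and let $s=P(S)>0$. Given $S$, the blocks are independent and uniform on their ranges $\{0,\dots,b-1\}$. Hence, given $S$, the original nodes have their original distribution.

Let $S'$ be a copy of $S$ on fresh coins, and put
$$U=e\cap S,\qquad W=\overline q\cap S,\qquad V=\overline q\cap e\cap S\cap S'.$$
In terms of the original model, the margin is $s^2\big(P(e)P(\overline q)-P(\overline q,e)\big)=s^2\,\mathrm{Cov}(Q,E)$. □

### 3.2 Eliminating coins

A zero additive synergy can make one probability the average of two others. We test that those two are 0 and 1.

**Lemma 2** *Three-event instances whose numeric nodes are coins and gates reduce to those whose numeric nodes are gates.*

**Proof** Add free roots $H=(H_1,H_2,H_3)$. Turn each coin $R$ into a qualitative node with parents $H_1$, $H_2$ and a private free root $C_R$. State:

- a zero additive synergy of $H_1$ and $H_2$;
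- zero situational influences of $H_1$ and of $H_2$ whenever $C_R=0$;
- a zero situational influence of $C_R$ whenever $H_1=H_2$.

The admissible tables of $R$ are exactly those of the form $t(h_1,h_2,c)=\mu_R+\kappa_R\,c\,(h_1-h_2)$. Define

$$
\begin{aligned}
U'&=\{H=111\}\cap U,\qquad W'=\{H=000\}\cap W,\\
V'&=(\{H=001\}\cap V)\ \cup\ \{H_1H_2=10,\ \text{some }R=0\}\ \cup\ \{H_1H_2=01,\ \text{some }R=1\}.
\end{aligned}
$$

Take a model $P'$ of the new network. Let $P$ be the model of the old network with the same tables at its qualitative nodes, and let $P_\mu$ be obtained from $P$ by giving each coin $R$ probability $\mu_R$. Given any value of $H$ with $H_1=H_2$, the old nodes have distribution $P_\mu$.

Given $H$, the nodes $R$ are independent. Let $f_R$ be the probability of $R=0$ when $H_1H_2=10$, and $g_R$ the probability of $R=1$ when $H_1H_2=01$. Put $F=1-\prod_R(1-f_R)$ and $G=1-\prod_R(1-g_R)$. The form of the table gives $\mu_R=(1-f_R+g_R)/2$, so $|\mu_R-\frac12|\le\max(f_R,g_R)$. Coupling the coins independently, the total variation distance between $P_\mu$ and $P$ is at most
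$$1-\prod_R\big(1-|\mu_R-\tfrac12|\big)\ \le\ 1-\prod_R(1-f_R)(1-g_R)\ \le\ F+G .$$
Hence $\mathrm{mar}(P_\mu)\le \mathrm{mar}(P)+3(F+G)$.

Let $\Gamma=\prod_{i=1}^3P'(H_i=0)P'(H_i=1)$. The probabilities of any two complementary values of $H$ have product $\Gamma$. In particular $P'(H=001)\ge\Gamma$. Also, each of $\{H_1H_2=10\}$ and $\{H_1H_2=01\}$ has probability at least $4\Gamma$. The three parts of $V'$ are disjoint, so
$$\mathrm{mar}(P')\ \le\ \Gamma\,\big(\mathrm{mar}(P_\mu)-4(F+G)\big)\ \le\ \Gamma\,\mathrm{mar}(P).$$
Thus the old instance is positive whenever the new one is.

Conversely, suppose $\mathrm{mar}(P)>0$. Take $\mu_R=\kappa_R=\frac12$ and $C_R=1$, so that $F=G=0$. If $\Gamma>0$, then
$$\mathrm{mar}(P')=\Gamma\left(P(U)P(W)-\frac{P(V)}{P'(H=110)}\right).$$
This is positive when $P'(H=110)$ is close enough to 1, which can be arranged with $\Gamma>0$. □

### 3.3 Eliminating gates

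Let $f$ be a Boolean function that depends on all its arguments, and is increasing or decreasing in each. A qualitative node *imitates* $f$ if each parent has the corresponding positive or negative influence, and has a zero situational influence wherever flipping it leaves $f$ unchanged.

After negating some arguments, $f$ is increasing. Each point of $f^{-1}(1)$ is then joined to the top of the cube within $f^{-1}(1)$, and each point of $f^{-1}(0)$ is joined to the bottom within $f^{-1}(0)$. So an admissible table is constant on each of these sets, and the admissible tables are exactly

$$t=\alpha+\beta f,\qquad \alpha,\beta\ge0,\quad\alpha+\beta\le1. \tag{2}$$

Equivalently, the node chooses a *behavior* at random, independently of everything else: it computes $f$, is stuck at 1, or is stuck at 0.

**Example 1** To imitate $A\wedge B$, state that both parents have positive influence, and that neither matters when the other is 0. This gives $t(0,0)=t(0,1)=t(1,0)\le t(1,1)$. The node may ignore both parents, but it cannot ignore just one.

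**Lemma 3** *Three-event instances whose numeric nodes are gates reduce to* `D-SQPN-M`. *In the resulting network, every node other than the old qualitative nodes is a free root or imitates a function of at most four parents.*

**Proof** Replace each gate by a node that imitates it. Let $D$ be the event that some former gate disagrees with its function. It is a union of conjunctions of at most three literals, with at most three conjunctions per gate.

Add free roots $K=(K_1,K_2)$. Consider a procedure that starts from the pair $(K_1,K_1)$ and goes through the following rules in order. Each rule overwrites the pair if its condition holds.

| Condition | New pair |
|---|---|
| $K_1=1$ and $U=0$ | $(1,0)$ |
| $K_1=0$ and $W=0$ | $(1,0)$ |
| $K=01$ | $(1,0)$ |
| $K=01$ and $V=1$ | $(0,1)$ |
| each conjunction of $D$, in turn | $(0,1)$ |
| $K=10$ | $(1,0)$ |

Let $\tau_1,\dots,\tau_\ell$ be the conditions. Add nodes $Q_0$ and $E_0$ that imitate the identity function of $K_1$. If rule $j$ writes $(1,0)$, let $Q_j$ imitate $Q_{j-1}\vee\tau_j$ and let $E_j$ imitate $E_{j-1}\wedge\neg\tau_j$. If it writes $(0,1)$, use $Q_{j-1}\wedge\neg\tau_j$ and $E_{j-1}\vee\tau_j$. The parents of each of these nodes are its predecessor and the variables of $\tau_j$. The query nodes are $Q=Q_\ell$ and $E=E_\ell$.

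Take a model $P'$. The behaviors $\varphi$ of the nodes $Q_j$, the behaviors $\psi$ of the nodes $E_j$, and the rest of the network are mutually independent. Write $Q^\varphi$ and $E^\psi$ for the outputs under given behaviors. Neither chain reads the other, so

$$\mathrm{Cov}(Q,E)=\sum_{\varphi,\psi}P'(\varphi)\,P'(\psi)\,\mathrm{Cov}(Q^\varphi,E^\psi). \tag{3}$$

Suppose some node is stuck under $(\varphi,\psi)$. Choose one with the largest index $j$, and let $c$ be its value. If the condition of a later rule holds, the two outputs differ. Otherwise one output equals $c$. So the outputs are never both $1-c$, and by (1) their covariance is at most 0.

Hence, if (3) is positive, the correctly executed procedure has positive covariance. Let $p_{ij}$ be the distribution of its output. From the rules,

$$
\begin{aligned}
p_{11}&=P'(K=11)\,P'(U\setminus D), & p_{01}&\ge P'(K=01)\,P'(V\cup D),\\
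p_{00}&=P'(K=00)\,P'(W\setminus D), & p_{10}&\ge P'(K=10).
\end{aligned}
$$

Let $P$ be the model of the old network with the same tables at its qualitative nodes. For a configuration $\omega\notin D$ of the old nodes we have $P'(\omega)\le P(\omega)$, as each gate contributes the factor 1 to $P(\omega)$. Therefore $P'(U\setminus D)\le P(U)$ and $P'(W\setminus D)\le P(W)$. By taking complements, $P'(V\cup D)\ge P(V)$. With
$$\Gamma=P'(K=11)P'(K=00)=P'(K=01)P'(K=10),$$
we obtain $p_{11}p_{00}-p_{01}p_{10}\le\Gamma\,\mathrm{mar}(P)$. So the three-event instance is positive.

Conversely, suppose $\mathrm{mar}(P)>0$, and let every imitating node compute its function. Then $D$ never occurs, and $p_{01}=P'(K=01)P(V)$. If $\Gamma>0$, the bound $p_{10}\le1$ gives
$$\mathrm{Cov}(Q,E)\ \ge\ \Gamma\left(P(U)P(W)-\frac{P(V)}{P'(K=10)}\right).$$
This is positive when $P'(K=10)$ is close enough to 1. □

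**Proof of Theorem 1** Apply Lemmas 1, 2 and 3 in this order. □

## 4 The complexity of exact inference

### 4.1 Networks without product synergies

Independent decision makers with different observations are a known source of NEXP-hardness [1, 16]. Lemma 3 allows signs alone to check their decisions.

**Theorem 2** `D-SQPN-M` *is NEXP-complete for elementary QPNs, and also for SQPNs without product synergies.*

**Proof** For membership, note that without product synergies the admissible tables of each node form a polytope. Its vertices have at most exponentially many bits.

Take a model with positive covariance, and fix all tables but one. Then $P(e)$, $P(q)$ and $P(q,e)$ are affine in the remaining table. On the slice of its polytope where $P(e)$ keeps its value, the covariance is affine. It is therefore maximized at a vertex of the slice, which is a convex combination of at most two vertices of the polytope. Repeat this replacement for each of the $n$ nodes.

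So it suffices to guess two admissible rational tables of exponential length for each node, and to ask for mixing weights in $[0,1]^n$ that make the covariance positive. The covariance is a polynomial of degree at most $2n$ in the weights, and can be written out in exponential time. A system of $s$ inequalities of degree $d$ in $n$ real variables, with $L$-bit coefficients, can be decided in time $L^{O(1)}(sd)^{O(n)}$ [17]. This proves membership.

For hardness we use the following NEXP-complete problem [16]. *Given a Boolean formula $\phi(x_1,\dots,x_n,y_1,\dots,y_m)$ and sets $D_j\subseteq\{1,\dots,n\}$, are there functions $y_j=y_j((x_i)_{i\in D_j})$ that make $\phi$ true for all $x$?*

Take free roots $X_i$ and gates $\neg X_i$. Let $Y_j$ be a qualitative node with parents $X_i$ and $\neg X_i$ for $i\in D_j$, all with positive influence. Put
$$U=\{X=1\cdots1\},\qquad W=\{X=0\cdots0\},\qquad V=\{\phi(X,Y)\text{ is false}\}.$$

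The parent configurations of $Y_j$ that can occur form an antichain, so every Boolean function on them extends to an increasing table. If the required functions exist, use them and make the $X_i$ uniform. The margin is then $4^{-n}$.

Suppose they do not exist. In any model, we can sample in advance the value of each $Y_j$ for each parent configuration. This gives random functions that are independent of $X$. Every outcome of these functions fails on some $x$, and
$$P(X=x)\ \ge\ \prod_iP(X_i=0)P(X_i=1)=P(U)P(W).$$
So the margin is at most 0.

Lemma 3 turns this instance into an elementary QPN. □

**Corollary 1** *For elementary QPNs, neither* `D-SQPN-M` *nor its complement is in NP. Thus no sound and complete calculus for signs has derivations of polynomial length that can be checked in polynomial time.*

**Proof** Membership in NP would give $\mathrm{NP}=\mathrm{NEXP}$, contradicting the nondeterministic time hierarchy theorem. Membership in coNP would give $\mathrm{NP}\subseteq\mathrm{NEXP}\subseteq\mathrm{coNP}$. Then $\mathrm{NP}=\mathrm{coNP}$, and the same contradiction follows. □

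### 4.2 Networks with small families

Theorem 2 uses nodes with many parents. For small families, Theorem 1 transfers the lower bound of [7] to pure QPNs. A direct argument also dispenses with additive synergies.

**Theorem 3** `D-SQPN-M` *is $\mathrm{NP}^{\mathrm{PP}}$-hard for elementary QPNs in which every node has at most four parents.*

**Proof** We reduce from E-MAJSAT [14]. *Given $\phi(x,y)$ with $y\in\{0,1\}^k$, is there an $x$ for which fewer than $2^{k-1}$ strings $y$ falsify $\phi$?*

Let $a$ be the least integer such that $\theta=(9/8)^a\,2^{-k-3}\ge2^{k-1}$, and let $b=\lceil\theta\rceil-2^{k-1}$. Then $a=O(k)$ and $0\le b\le 2^{k-1}$. Call a string in $\{0,1\}^{k+1}$ *bad for $x$* if it is $(0,y)$ with $\phi(x,y)$ false, or $(1,y)$ with $y<b$ as an integer. Let $B$ be the minimum over $x$ of the number of bad strings. The answer to E-MAJSAT is yes exactly when $B<\theta$.

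Take free roots $X$, free roots $Y_0,\dots,Y_{k+1}$, and $a$ further pairs of free roots. Let $Z=(Y_0\oplus Y_1,\dots,Y_0\oplus Y_{k+1})$, and define:

- $U$: all $Y_i$ are 1, and every pair contains a 1;
- $W$: all $Y_i$ are 0, and every pair contains a 0;
- $V$: $Z$ is bad for $X$, and every pair contains both values.

For the $j$th pair, let $u$ and $v$ be the probabilities of $00$ and $11$, and let $\gamma_j=1-u-v$. The product $uv$ also equals the product of the probabilities of $01$ and $10$, so $\sqrt{uv}\le\gamma_j/2$. Moreover $\sqrt{uv}\le1/4$. Hence
$$(1-u)(1-v)=\gamma_j+uv\le\tfrac98\gamma_j .$$

Let $\Gamma=\prod_iP(Y_i=0)P(Y_i=1)\le4^{-k-2}$. Each value of $Z$ comes from two complementary values of $Y$, so its probability is at least $2\sqrt\Gamma\ge2^{k+3}\Gamma$. Therefore
$$\mathrm{mar}(P)\ \le\ 2^{k+3}\,\Gamma\,(\theta-B)\prod_j\gamma_j .$$
Equality holds when $X$ is fixed at a minimizer and all other roots are uniform. So the instance is positive exactly when $B<\theta$. Now apply Lemma 3. □

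The lower bounds in Theorems 2 and 3 do not depend on degenerate tables. We may require all entries to lie in $(0,1)$, and all influences to be strict in situations not declared zero. In these constructions such tables are dense among the admissible ones, and positive covariance is an open condition.

### 4.3 Networks with product synergies

The class $\mathrm{succ}\exists\mathbb R$ consists of the problems that reduce to existential sentences over the reals described by circuits. It lies between NEXP and EXPSPACE [22], and equals nondeterministic exponential time on a real RAM [2, Lemma 2].

**Theorem 4** `D-SQPN-M` *is $\mathrm{succ}\exists\mathbb R$-complete. It remains so for pure QPNs with a single product synergy.*

**Proof** A real RAM can guess all tables, check all statements and evaluate (1) in exponential time. For hardness, by Theorem 1, it suffices to construct a SQPN with one product synergy and no cut-offs. We encode a system of equations in the table of one node.

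*The equations.* It is $\mathrm{succ}\exists\mathbb R$-complete to decide whether equations of the forms $x_i=1/8$, $x_i+x_j=x_k$ and $x_ix_j=x_k$, listed by circuits, have a solution with all variables in $[-1/8,1/8]$ [22, Lemma 6.4]. Let $N\ge2$ bound the numbers of variables and equations. Substitute $x_i=(2z_i-1)/8$ and clear denominators, obtaining a system $\Phi$ over $[0,1]^N$.

An integer polynomial of degree at most 4, with coefficients of magnitude $O(N)$, has a minimum on $[0,1]^N$ that is either zero or at least $2^{-2^{O(N)}}$ in absolute value [12, Theorem 1]. Apply this to the sum of the squared errors of $\Phi$. It follows that, for $M$ a fixed multiple of $N$, the system $\Phi$ is solvable whenever some point of the cube satisfies all its equations within $8^{-2^M}$.

Add variables $g_0,\dots,g_M\in[0,1]$ with equations $8g_0=1$ and $g_{j+1}=g_j^2$, and call the result $\Phi'$. We will compare the total error with $g_M$, a device that appears in [20, Lemma 2.7].

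Rewrite $\Phi'$ using *primitive* equations $z_k=1$, $z_i+z_j=z_k$ and $z_iz_j=z_k$, with $i,j,k$ distinct and all variables in $[0,1]$. To do so, move negative terms across, scale each equation by a power of $1/2$ until the coefficients on each side sum to at most 1, and introduce variables for subexpressions. Copies are obtained by multiplying by 1, and $1/2$ by requiring a variable and its copy to sum to 1.

Each equation needs boundedly many primitive ones. So there is an absolute integer constant $C$ such that errors of at most $\Delta$ in the primitive equations give errors of at most $C\Delta$ in $\Phi'$. After padding, both variables and primitive equations are indexed by $\{0,1\}^n$, where $n$ is polynomial in the input, and a circuit lists the equations.

*The qualitative node.* Let $T$ have parents $x\in\{0,1\}^{2n}$, $y\in\{0,1\}^{2n}$ and $r\in\{0,1\}^4$, all with positive influence. State a zero additive synergy of $r_1,r_2$, and a zero product synergy of $r_3,r_4$ given $T=1$.

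For $v\in\{0,1\}^n$, let the *codeword* $[v]$ be $v$ followed by its complement. A table $t$ of $T$ defines the values $z_v=t([v],0,0000)$. For a sum or product equation $c$, define positions $r^i,r^j,r^k$ and a term $A_c$ as follows.

| Equation $c$ | $r^i$ | $r^j$ | $r^k$ | $A_c$ |
|---|---|---|---|---|
| $z_i+z_j=z_k$ | 1000 | 0100 | 1100 | $t(0,[c],0000)$ |
| $z_iz_j=z_k$ | 0010 | 0001 | 0000 | $1-t(0,[c],0011)$ |

Its *defect* is
$$\Delta_c=A_c+\sum_{v\in\{i,j,k\}}\Big(2\,t([v],[c],r^v)-z_v-t(0,[c],r^v)\Big).$$
For an equation $z_k=1$, put $\Delta_c=1-z_k$. The total defect $\Delta=\sum_c\Delta_c$ is affine in $t$.

If $t$ is admissible, then $t([v],[c],r^v)$ is at least each of $z_v$ and $t(0,[c],r^v)$. So the summand for $v$ is at least $|z_v-t(0,[c],r^v)|$. The synergies at $(x,y)=(0,[c])$ now show that equation $c$ holds within $\Delta_c\le\Delta$.

*Every solution gives an admissible table with $\Delta=0$.* Fix a solution $z$ of the primitive equations. Define the following functions of $r$, with $0^0=1$.

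| Equation $c$ | $B_c$ | $L_{i,c}$ | $L_{j,c}$ | $L_{k,c}$ |
|---|---|---|---|---|
| sum | $r_1z_i+r_2z_j$ | $\max(z_i,r_2)$ | $\max(z_j,r_1)$ | $z_k$ |
| product | $z_i^{1-r_4}z_j^{1-r_3}$ | $\max(z_i,r_4)$ | $\max(z_j,r_3)$ | $B_c$ |

In all remaining cases put $B_c=0$ and $L_{v,c}=1$. Each of these functions takes values in $[0,1]$, is increasing, and satisfies both synergies. Also $L_{v,c}\ge\max(z_v,B_c)$ pointwise.

Call a string *high* if it lies strictly above a codeword, and *low* if it is neither high nor a codeword. Set

$$
t(x,y,\cdot)=\begin{cases}
1&\text{if $x$ or $y$ is high},\\
0&\text{if both are low},\\
z_v&\text{if $x=[v]$ and $y$ is low},\\
B_c&\text{if $x$ is low and $y=[c]$},\\
L_{v,c}&\text{if $x=[v]$ and $y=[c]$}.
\end{cases}
$$

Codewords form an antichain, so the inequalities above show that $t$ is increasing. Thus $t$ is admissible, and substitution gives $\Delta=0$.

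*A single inequality.* We claim that $\Phi$ is solvable exactly when some admissible table satisfies

$$g_M-8C\Delta>0. \tag{4}$$

A solution gives $\Delta=0$ and $g_M=8^{-2^M}$. Conversely, assume (4), and put $\varepsilon=C\Delta<1/8$ and $\gamma_j=8^{-2^j}$. All equations of $\Phi'$ hold within $\varepsilon$. By induction $g_j\le\gamma_j+2\varepsilon$, because
$$(\gamma_j+2\varepsilon)^2+\varepsilon=\gamma_{j+1}+4\varepsilon(\gamma_j+\varepsilon)+\varepsilon\le\gamma_{j+1}+2\varepsilon .$$
So $8\varepsilon<\gamma_M+2\varepsilon$. Hence $\varepsilon<\gamma_M$, and $\Phi$ is solvable.

*The query.* By repeating terms, write the left side of (4) as $\sum_{h\in\{0,1\}^\ell}\sigma_h\tau_h$. Here $\ell$ is polynomial, $\sigma_h\in\{-1,0,1\}$, and $\tau_h$ is an entry of $t$ or the constant 1. A circuit describes term $h$.

Let $\ell$ coins choose $h$, and let gates set the parents of $T$ to the address of $\tau_h$ (arbitrarily, for a constant term). Let $T'=T$ if the term is an entry, and $T'=1$ otherwise. Let $E$ be a fresh coin. Put $Q=E$ if $\sigma_hT'=1$, put $Q=1-E$ if $\sigma_hT'=-1$, and put $Q=0$ otherwise. Then
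$$\mathrm{Cov}(Q,E)=2^{-\ell-2}\,(g_M-8C\Delta). \qquad\square$$

## 5 Networks without situational signs

Situational signs are essential to these results on pure networks. In a standard QPN a node may ignore all parents but one, and this leads to a graphical criterion.

Delete all arcs with zero influence. A *trek* is a pair of directed paths from a common node to $Q$ and to $E$, sharing no other node. One path may have length zero. Reading signs from paths is classical [9, 23, 24]. We give a proof of the exact form that we need.

**Theorem 5** *A standard QPN has a model with $\mathrm{Cov}(Q,E)>0$ if and only if some trek contains an ambiguous arc or an even number of negative arcs. This can be tested in polynomial time.*

**Proof** Given such a trek, assign signs to its ambiguous arcs so that the product of its signs is positive. Make its top node uniform, let its other nodes copy or negate their predecessors accordingly, and make all remaining nodes constant. A table that depends on at most one parent satisfies every synergy with equality. So this is a model, and its covariance is $1/4$.

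Conversely, suppose that there is no such trek. Keep only $Q$, $E$ and their ancestors. Add a sink $z$, a positive arc $Q\to z$ and a negative arc $E\to z$. Then any two internally disjoint paths from one node to $z$ are unambiguous and have the same sign.

For $v\ne z$, let $d(v)$ be the last node other than $z$ that lies on all paths from $v$ to $z$, and put $d(z)=z$. Call $p$ a *pivot* if $d(p)=p$, and call $d^{-1}(p)$ its *region*. The regions partition the nodes, and $Q$ and $E$ are pivots. Children of a non-pivot lie in its region, so a path can leave a region only through its pivot.

We claim that all paths from a pivot $u$ to $z$ have one unambiguous sign $s(u)$. Use reverse topological induction, and classify these paths by their next pivot. Unless the only path is a single arc, there are at least two classes.

Take two paths with next pivots $p\ne p'$. No node other than $z$ lies on all paths from both $p$ and $p'$ to $z$. By Menger's theorem, $p$ and $p'$ have paths to $z$ that share only $z$. Substitute these for the tails of the chosen paths, which preserves signs by induction. The tail from $p$ avoids the region of $p'$, since it avoids $p'$, and vice versa (apart from $z$). The resulting paths are internally disjoint, so their signs agree. This proves the claim.

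Generate each node by comparing its table entry with an independent uniform variable. A pivot $p\neq z$ is then a function of the uniform variables in its region and of the pivots with arcs into that region. So these pivots form a Bayesian network.

All paths from a pivot $u$ to $p$ through the region of $p$ have sign $s(u)s(p)$. Consequently, the paths from $u$ to any one node of the region, through the region, also agree in sign. With the uniform variables and the other input pivots fixed, induction through the region shows that $p$ is monotone in $u$ with sign $s(u)s(p)$.

Now exchange the values of each pivot with negative $s$. All tables in the network of pivots become increasing. Since $s(Q)=+$ and $s(E)=-$, both $Q$ and $1-E$ can be generated as increasing functions of independent variables. Such functions have nonnegative covariance by Harris's inequality [11]. Thus $\mathrm{Cov}(Q,E)\le0$.

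To test the criterion, use the two-pebble search of [15]. Start both pebbles at one node, always advance one that is earliest in a topological order, and let them meet again only at $z$. Record the parity of negative arcs and whether an ambiguous arc has been used. This is a reachability problem with quadratically many states. □

This tractability is lost if other observations $o$ have already been made.

**Theorem 6** *For standard QPNs with at most six parents per node, it is NP-hard to decide whether some model has $P(e,o)>0$ and $P(q\mid e,o)>P(q\mid o)$.*

**Proof** We reduce from CNF satisfiability with at most three occurrences of each variable [21]. For a formula with $m$ clauses, take free roots $Q=N_0,N_1,\dots,N_m=E$. For each literal occurrence $l$ in clause $j$, add free roots $A_l$ and $B_l$. Add also an unconstrained common child of $N_{j-1},A_l$, and one of $B_l,N_j$.

For each variable, add a node $O$ whose parents are the pairs $A_l,B_l$ of its occurrences, all with positive influence. State zero product synergies given $O=1$ between parents from different occurrences. State zero additive synergies between parents from occurrences of opposite polarity. The evidence $o$ sets all non-roots to 1.

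Take a model with $P(o)>0$, and let $t$ be the table of $O$. Then $t(\mathbf 1)>0$. Let $t_l(A_l,B_l)$ be $t/t(\mathbf 1)$ with all other parents set to 1. We have
$$t=t(\mathbf 1)\prod_l t_l ,$$
by induction on the number of zero arguments. Indeed, the identity is immediate if all zeros belong to one occurrence. Otherwise choose zeros in two different occurrences, and apply their product synergy. If the value with both raised to 1 is positive, the synergy determines the desired value. If it is zero, both sides vanish by monotonicity.

Call $l$ *active* if $t_l$ is not constant. For opposite occurrences $l,l'$, the additive synergies say that any first difference of $t_l$ times any first difference of $t_{l'}$ is zero. So they cannot both be active.

If some clause has no active occurrence, the posterior distribution of the roots factors across that clause, and $Q$ and $E$ are independent given $o$. Hence a positive answer gives a consistent choice of one literal in every clause.

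Conversely, take a satisfying assignment and choose one true occurrence in each clause. Make all roots uniform. For each chosen $l$, in clause $j$, use the factor $(1+uv)/2$ on each of the pairs $(u,v)=(N_{j-1},A_l)$, $(A_l,B_l)$ and $(B_l,N_j)$. Let all other factors be 1. All statements hold. The posterior table of $(Q,E)$ is proportional to a product of $2\times2$ matrices with positive determinant, so its covariance is positive by (1). □

## 6 Conclusion

We have obtained three kinds of results.

First, numeric tables are dispensable in exact sign inference. Influences, zero situational influences and zero additive synergies can replace them, using nodes with at most four parents. An exact algorithm for pure QPNs is therefore also an exact algorithm for networks that mix signs and tables.

Second, exact inference is NEXP-complete without product synergies and $\mathrm{succ}\exists\mathbb R$-complete with them, whether or not numbers are present. The incompleteness of sign propagation with situational signs thus cannot be repaired by any polynomial-time method. These two classifications use nodes with many parents. For bounded in-degree we have proved $\mathrm{NP}^{\mathrm{PP}}$-hardness and equivalence with SQPNs without cut-offs, but no matching upper bound.

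Third, Wellman's original networks admit exact polynomial inference for a single observation, and become NP-hard in the presence of earlier evidence. We leave open whether this last problem belongs to NP.
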